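\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\lev}{lev}
\DeclareMathOperator{\val}{val}

\begin{document}
\title{Simultaneous Contests with Equal Sharing: Mixed Equilibria Are Hard with Two Types of Players}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Equal Sharing Contests with Two Types of Players}
\institute{}
\maketitle

\begin{abstract}
We study simultaneous contests that divide fixed prizes equally among their winners, in the linear single-activity model of Elkind, Ghosh, and Goldberg. They proved that finding a pure Nash equilibrium is PLS-complete even for identical players. Their (PPAD$\cap$PLS)-hardness proof for mixed equilibria, however, gives every player her own budgets or costs. We determine how many types of players this hardness requires. With two types, finding an $\epsilon$-approximate mixed equilibrium, for $\epsilon$ given in binary, is (PPAD$\cap$PLS)-complete in both the budget and the cost model. The equilibrium is not required to treat players of the same type alike. The result is tight: the problem is solvable in polynomial time if all but a constant number of players are identical. The same hardness holds for congestion games with affine costs and two explicitly listed strategy sets.

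\keywords{contest theory \and congestion games \and player types \and computational complexity.}
\end{abstract}

\section{Introduction}
Many contests reward everyone who meets a published standard, so that a prize is worth less to each winner when more players qualify. When several such contests run at once, one piece of work may qualify for many of them. A player then has to choose her work in view of how crowded each contest will be. Elkind, Ghosh, and Goldberg~\cite{EGG} model this by letting the players produce output along \emph{activities}, which the contests evaluate.

Competitors in such settings often come in a few kinds. Take news outlets that compete for groups of readers. There may be a great many outlets, but each is, say, either a newspaper or a broadcaster, and outlets of the same kind have the same production possibilities. One may hope that equilibria are easier to compute in such a market than in one where all competitors differ.

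For pure equilibria this hope fails, since they are PLS-hard to find even for identical players~\cite[Theorem~9]{EGG}. The proof attaches a large prize to each of $n$ roles, and in a pure equilibrium the $n$ players take one role each. This device does not work for mixed equilibria. By Nash's theorem~\cite{Nash} there is always an equilibrium in which players of the same type use the same mixed strategy, so no choice of prizes can force them into different roles. Indeed, with identical players a mixed equilibrium can be found by convex programming. The (PPAD$\cap$PLS)-hardness proof for mixed equilibria~\cite[Theorem~8]{EGG} lies at the other extreme, with as many types as players. In this paper, we locate the boundary between these two cases.

\subsection{Our Results}
We work in the linear single-activity model with fixed total prizes. Two players have the same \emph{type} if they have the same budget coefficients or the same cost coefficients. The task is to find an $\epsilon$-approximate mixed-strategy Nash equilibrium ($\epsilon$-MNE), where $\epsilon$ is given in binary.

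Our main result is that this task is (PPAD$\cap$PLS)-complete with two types of players, both for budgets and for costs (Theorem~\ref{thm:main}). Any $\epsilon$-MNE is accepted as output. The reduction must therefore decode the type-symmetric equilibria, the pure equilibria, and all equilibria in between, in which the players split into groups in arbitrary ways.

The result cannot be improved in three respects, unless all problems in PPAD$\cap$PLS are solvable in polynomial time. First, one type is not enough. Second, both types must have many players. These two facts follow from a standard convexity argument, which gives a polynomial-time algorithm when all but a constant number of players are identical (Theorem~\ref{thm:one}). Third, $\epsilon$ cannot be inverse-polynomial relative to the prizes, because better-response dynamics then converges in polynomial time~\cite[Corollary~1]{EGG}.

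Our reduction also applies to congestion games with affine costs in which every player chooses from one of two explicitly listed strategy sets (Theorem~\ref{thm:affine}).

Section~\ref{sec:model} presents the model, Section~\ref{sec:one} the algorithm, and Section~\ref{sec:two} the reduction. All proofs are given in full in the appendix.

\subsection{Related Work}
Equal sharing contests with linear budgets were used by May et al.~\cite{May} to describe content curation in social media. Elkind et al.~\cite{EGG} generalized the model and studied its complexity. These contests are congestion games~\cite{Rosenthal}. For congestion games, the PLS-hardness of pure equilibria with identical players is due to Fabrikant et al.~\cite{FPT}.

Fearnley et al.~\cite{FGHS} proved that PPAD$\cap$PLS equals the class CLS. Babichenko and Rubinstein~\cite{BR} showed that finding a mixed equilibrium of an explicit congestion game is complete for this class. Recently, Anagnostides et al.~\cite{APY} proved the same for linear network congestion games and for two-action network coordination games. None of these theorems bounds the number of types, and we know of no earlier hardness result for unrestricted mixed equilibria of congestion games with a bounded number of types.

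The closest results that involve symmetry are by Ghosh and Hollender~\cite{GH}, who build on~\cite{FGHSQP}, and by Tewolde et al.~\cite{Tewolde}. They show that it is CLS-hard to find a \emph{symmetric} equilibrium of a symmetric common-payoff game. In the two-player games of~\cite{GH} this requirement is essential, since a largest payoff entry gives a pure equilibrium. We use their theorem as one of our two starting points.

We borrow several techniques. Our decoder has alternative ways of extracting a solution. Such ``either'' arguments appear in~\cite{FGHS} and, closest to ours, in~\cite{APY}, where fractional and Boolean points are decoded differently. Rapidly decreasing weights are the usual way to make a symmetric interaction act in one direction~\cite{SY,BR}. We also use rounding by linear programming~\cite{EY} and lexicographic perturbation~\cite{Charnes}. The new ingredients are the \emph{sieve} and the \emph{guards} of Section~\ref{sec:two}, which handle arbitrary asymmetry among players of one type.

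\section{Model, Player Types, and Approximate Equilibria}\label{sec:model}
A linear single-activity game has $n$ players, a finite set of activities, and a finite set of contests. All of these are listed explicitly, and all numbers are rationals written in binary. Player $i$ picks one activity $\ell$ and an output $b\ge0$. She wins contest $j$ if $w_{j,\ell}\,b\ge1$, where $w_{j,\ell}\ge 0$. Contest $j$ divides its prize $V_j\ge0$ equally among its winners.
\begin{itemize}
\item \textbf{Budget.} The output must satisfy $\beta_{i,\ell}\,b\le1$, where $\beta_{i,\ell}>0$. The utility of a player is the sum of her shares.
\item \textbf{Cost.} The output is unrestricted, and $c_{i,\ell}\,b$ is subtracted from the sum of the shares, where $c_{i,\ell}>0$.
\end{itemize}
The \emph{type} of player $i$ is the vector $(\beta_{i,\ell})_\ell$ or $(c_{i,\ell})_\ell$, respectively. Every action is weakly dominated by one of polynomially many \emph{canonical} actions. These have $b=1/\beta_{i,\ell}$ in the budget model, and $b=0$ or $b=1/w_{j,\ell}$ in the cost model.

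\begin{definition}[$\epsilon$-MNE]
A profile of finitely supported mixed strategies is an \emph{$\epsilon$-MNE} if no player can raise her expected utility by more than $\epsilon$ by deviating. It is \emph{$\epsilon$-well-supported} if every action used with positive probability is within $\epsilon$ of a best response.
\end{definition}

The two notions are computationally equivalent, as in bimatrix games~\cite{CDT}.

\begin{lemma}\label{lem:ws}
Let $U\ge1$ be an upper bound on the total prize, and let $0<\epsilon\le1$. An $\epsilon^2/(8nU)$-MNE can be converted in polynomial time into an $\epsilon$-well-supported profile.
\end{lemma}

In a \emph{list game}, each player has an explicit list of actions, each action wins a specified set of contests, and there are no costs. A budget game restricted to its canonical actions is a list game. The next lemma goes in the other direction.

\begin{lemma}\label{lem:list}
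Consider a list game with only two distinct lists. In both the budget and the cost model, one can construct in polynomial time a linear single-activity game with two types such that, for $\epsilon\le1$, each of its $\epsilon$-well-supported profiles gives an $\epsilon$-well-supported profile of the list game.
\end{lemma}

\section{Identical Players: Polynomial-Time Computation}\label{sec:one}
When identical players all use the same mixed strategy, the expected potential is a concave function of that strategy. This is the convexity familiar from non-atomic congestion games~\cite{BMW}, and we claim no novelty for the argument. A few exceptional players can be handled by enumerating their pure actions.

\begin{theorem}\label{thm:one}
Fix an integer $n_0\ge0$. In the linear single-activity model, both cost and budget, if all but at most $n_0$ players have the same type, then an $\epsilon$-MNE can be computed in time polynomial in the size of the game and in $\log(1/\epsilon)$.
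\end{theorem}

\section{Two Types of Players: PPAD$\cap$PLS-Completeness}\label{sec:two}

\begin{theorem}\label{thm:main}
In the linear single-activity model, both cost and budget, finding an $\epsilon$-MNE, with $\epsilon$ given in binary, is \emph{(PPAD$\cap$PLS)}-complete even if there are only two types of players.
\end{theorem}

Membership holds for any number of types~\cite{EGG}. For hardness, we use two problems that are known to be (PPAD$\cap$PLS)-hard.
\begin{enumerate}
\item[(P1)] Given a symmetric matrix $C\in[0,1]^{d\times d}$ and $\delta\in(0,1]$ in binary, find a nonzero vector $\xi\in\mathbb{R}_{\ge0}^d$ such that
\[
\xi_k>0\quad\Longrightarrow\quad (C\xi)_k\ge(C\xi)_l-\delta\|\xi\|_1\quad\text{for all }l\in[d].
\]
We call such a vector an \emph{answer}. After normalization, it is a symmetric $\delta$-well-supported equilibrium of the bimatrix game $(C,C)$. Hardness is~\cite[Theorem~1]{GH}.
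\item[(P2)] Given a list game $\cG$, with any number of distinct lists, and $\epsilon_0>0$ in binary, find an $\epsilon_0$-MNE of $\cG$. Hardness is~\cite[Theorem~8]{EGG}, whose reduction from the problem of~\cite{BR} preserves utility differences.
\end{enumerate}
Given an instance of any problem in PPAD$\cap$PLS, we reduce it both to an instance $(C,\delta)$ of (P1) and to an instance $(\cG,\epsilon_0)$ of (P2). It then suffices to solve either of them. Let $\nu$ be the number of players in $\cG$; we may assume $\nu\ge2$. Our game will have $\nu$ players of type $A$ and $\nu$ players of type $B$. We say that an object \emph{yields} an answer if an answer can be computed from it in polynomial time.

\paragraph{Proof Sketch for Theorem~\ref{thm:main}.}
Each player can stay out or enter one of many \emph{sites}. Entering brings a tiny gain, while meeting another entrant is costly. In equilibrium, a player therefore either stays out with probability close to $1$, or \emph{owns} a site, which she alone enters and does so with probability close to $1$. If there are at least $\nu$ owners, they can be ranked by their sites, and we make the owner of rank $r$ act as player $r$ of $\cG$.

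Otherwise some part of the game has no owner, and the small entry probabilities in that part solve a linear complementarity problem. We design this problem so that each of its solutions yields an answer. It is built from \emph{cells}. A cell yields an answer if it is played symmetrically by groups of the sizes for which it was calibrated. The \emph{sieve} offers cells for all group sizes. Whenever a cell is played asymmetrically, the sieve uses the asymmetry to discard a player, and it offers fresh cells to those who remain. This cannot go on forever.

The sieve needs later options to have no effect on earlier ones, whereas congestion acts in both directions. Decreasing scales remove the backward effect as long as the rescaled entry probabilities stay bounded. They do stay bounded when at least two players enter an option, but a lone entrant does not congest herself. A \emph{guard} attached to each option turns a lone entrant with large probability into another way of computing an answer.

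\subsection{Entry Systems}
\begin{definition}[Entry System]
An \emph{entry system} consists of a finite set $S$ of \emph{options}, each of type $A$ or $B$, a matrix $Q\in\mathbb{Q}_{\ge0}^{S\times S}$, and \emph{gains} $g\in\mathbb{Q}_{>0}^S$. A \emph{population} consists of between $1$ and $\nu$ players of each type. A \emph{state} assigns a \emph{mass} $x_{i,s}\ge0$ to each player $i$ and option $s$, where $x_{i,s}=0$ if their types differ. We write
\[
X_s=\sum_i x_{i,s},\qquad y_{i,s}=X_s-x_{i,s},\qquad L_{i,s}=\sum_{t\in S}Q_{st}\,y_{i,t}-g_s .
\]
The \emph{loss} $L_{i,s}$ is considered only when $i$ and $s$ have the same type. Player $i$ \emph{holds} $s$ if $x_{i,s}>0$. A state is an \emph{$\eta$-solution} if all losses are at least $-\eta$, and $L_{i,s}\le\eta$ whenever $i$ holds $s$. A \emph{solution} is a $0$-solution.
\end{definition}
Unless stated otherwise, a claim about all solutions refers to all populations. In a solution, a holder $i$ of $s$ has $Q_{ss}y_{i,s}\le g_s$. Also, $X_s\le y_{i,s}+y_{j,s}$ for $i\ne j$. Hence, if $Q_{ss}>0$,
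\begin{equation}\label{eq:two}
s\text{ has at least two holders}\quad\Longrightarrow\quad X_s\le 2g_s/Q_{ss}.
\end{equation}

\begin{lemma}\label{lem:round}
Given an entry system and $\nu$, one can compute $\eta>0$ such that every $\eta$-solution can be converted into a solution for the same population. Both computations take time polynomial in $\nu$ and the size of their input.
\end{lemma}

Only some entry systems can be implemented by contests. A \emph{resource system} is given by a family of \emph{resources} $T\subseteq S$ that covers $S$, with weights $q_T>0$. Its matrix is $Q=\sum_Tq_T\one_T\one_T^{\top}$, where $\one_T$ is the indicator vector of $T$. We first build a general entry system, and then turn it into a resource system.

\subsection{Cells and the Sieve}
Let $\kappa=1/(4d\nu)$, and let $D$ be the matrix with entries $D_{kl}=2-C_{kl}\in[1,2]$. For $r_A,r_B\in\{2,\dots,\nu\}$, the \emph{$(r_A,r_B)$-cell} has options $a_1,\dots,a_d$ of type $A$ and $b_1,\dots,b_d$ of type $B$. Its matrix and gains are
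\[
\begin{pmatrix}\frac{r_A}{r_A-1}\,I& I\\[3pt] I&\ \frac{r_B}{r_B-1}\,(I+\kappa D)\end{pmatrix},
\qquad g_{a_k}=2+\theta^k,\qquad g_{b_k}=2+\kappa+\theta^{d+k},
\]
where $\theta\in(0,\kappa)$ is a small perturbation. The matrix is symmetric. It is strictly diagonally dominant because $2d\kappa<1/r_B$, and hence it is positive definite.

\begin{lemma}\label{lem:cell}
One can compute $\theta,\sigma>0$ in polynomial time so that every solution of every $(r_A,r_B)$-cell has the following properties.
\begin{enumerate}
\item[(i)] Every loss is either $0$ or at least $\sigma$.
\item[(ii)] Suppose that the population has exactly $r_A$ players of type $A$ and $r_B$ of type $B$. Suppose also that every option with a holder has loss $0$ for all players of its type. Then $(X_{b_k})_{k\in[d]}$ is an answer.
\end{enumerate}
\end{lemma}

The \emph{sieve} $\Sigma_1$ is built in blocks of options, and we specify it by writing down the losses. For each type we maintain a \emph{penalty} $\Phi_i$, which is an affine expression in the values $y_{i,t}$ of the options created so far. Initially both penalties are $0$. We perform $2\nu$ rounds, each with two steps.

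\smallskip\noindent\textbf{Cells.} For every $r_A,r_B\in\{2,\dots,\nu\}$, add a new $(r_A,r_B)$-cell as one block. Add $4\Phi_i$ to the loss of each of its options, where $\Phi$ is the penalty for the type of that option.

\smallskip\noindent\textbf{Tests.} Go through the options $s$ of these cells one at a time. Let $\Phi$ be the current penalty for the type of $s$. Add two options $t,t'$ of that type, each as a block of its own, with
\begin{align}
L_{i,t}&=y_{i,t}-1+2\Phi_i+(2/\sigma)L_{i,s},\label{eq:t}\\
L_{i,t'}&=y_{i,t'}-1+2\nu(y_{i,t}-1)+(2\nu+2)\Phi_i.\label{eq:tp}
\end{align}
Then replace the penalty $\Phi_i$ of this type by $\nu L_{i,t'}$.

\smallskip
All losses have nonnegative coefficients and negative constant terms, so $\Sigma_1$ is an entry system. It has $O(d\nu^3)$ options. Each test multiplies the coefficients of a penalty by $O(\nu^2)$, so all numbers have polynomial length. The matrix $M$ of $\Sigma_1$ is block lower triangular. Its diagonal blocks are symmetric and strictly diagonally dominant, and $M_{ss}\ge1$ for all $s$.

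\begin{lemma}\label{lem:sieve}
Every solution of $\Sigma_1$ yields an answer.
\end{lemma}

\subsection{Guards}
We now define a resource system $\Sigma_2$, using a small parameter $\rho\in(0,1)$. Resources of weight $0$ are omitted. Let
\[
\gamma_l=\sum_{k\in[d]}C_{kl},\qquad \Lambda=\frac{d+1}{\delta},\qquad \Gamma=\Lambda(1+4d)+d+2,\qquad W=4\Lambda\Gamma .
\]

\noindent\textbf{Sieve options.} The system contains every option $s$ of $\Sigma_1$. Let $\lev(s)$ be the number of its block. Its gain is $\rho^{\lev(s)}g_s$. For each pair of distinct sieve options $s,t$, named so that $\lev(s)\ge\lev(t)$, there is a resource $\{s,t\}$ of weight $\rho^{\lev(s)-\lev(t)}M_{st}$.

\smallskip\noindent\textbf{Guards.} Each sieve option $s$ has its own guard. The guard has options $f_1,\dots,f_d$ and $z_1,\dots,z_d$ of the same type as $s$, and options $e_0,\dots,e_d$ of the other type. For $k,l\in[d]$, its resources and their weights are
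\[
\begin{array}{c|c|c|c|c}
\ \{s,f_k\}\ &\ \{f_k,z_k\}\ &\ \{f_k,e_k\}\ &\ \{z_k,e_l\}\ &\ \{e_0,\dots,e_d\}\ \\ \hline
\rho&1&\Lambda&\Lambda C_{kl}&W
\end{array}
\]
The gains of $f_k$, $z_k$, $e_0$, and $e_l$ are $\rho^{\lev(s)+1}$ times
\[
4,\qquad 1,\qquad 1,\qquad\text{and}\qquad \Lambda(1+4\gamma_l)+d+2,
\]
respectively.

\smallskip\noindent\textbf{Diagonal.} Finally, each sieve option $s$ has a resource $\{s\}$, whose weight is chosen so that $Q_{ss}=M_{ss}$. This weight is positive for small $\rho$, because the diagonal blocks of $M$ are strictly diagonally dominant.

\begin{lemma}\label{lem:guard}
One can compute $\rho$ in polynomial time so that $\Sigma_2$ is a resource system and every solution of $\Sigma_2$ yields an answer.
\end{lemma}

\subsection{The Contests}\label{sec:game}
From now on, $S$, $g$, and $q_T$ refer to $\Sigma_2$. By Lemmas~\ref{lem:round} and~\ref{lem:guard}, we can compute $\eta>0$ such that every $\eta$-solution yields an answer. We increase the gains by at most $\eta/2$ to make them pairwise distinct, and then halve $\eta$. Every $\eta$-solution still yields an answer. Let $n=2\nu$. We rescale $\cG$ and $\epsilon_0$ so that the total prize of $\cG$ is at most $1/(2n^2)$.

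We construct a list game with $\nu$ players of each type, using a small parameter $\lambda>0$. The game contains $\nu$ copies of $\Sigma_2$ at different scales. A \emph{site} is a pair $h=(c,s)\in[\nu]\times S$. It has the type of $s$ and gain $g_h=\lambda^cg_s$. Fix any linear order on the sites.

\smallskip\noindent\textbf{Actions.} A player can choose the action $\bot$ (staying out) or a triple $(h,v,\alpha)$. Here $h$ is a site of her type and $v\in[\nu+1]$ is a \emph{label}. If $v\le\nu$, then $\alpha$ is an action of player $v$ in $\cG$. If $v=\nu+1$, then $\alpha$ is a dummy action that wins nothing in $\cG$.

\smallskip\noindent\textbf{Site contests.} Each site $h$ has a contest with prize $g_h$, won by all actions with site $h$.

\smallskip\noindent\textbf{Resource contests.} For each copy $c$ and resource $T$, let $T_c$ be the set of actions whose site lies in $\{c\}\times T$, and let $V=q_T/(\frac12+\frac1{n-1})$. One contest has prize $V$ and is won by the actions in $T_c$. A second contest has prize $nV$ and is won by all other actions of both types, including $\bot$.

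Suppose that $k$ opponents of a player choose actions in $T_c$. From these two contests she receives $V/(k+1)$ if she joins them, and $nV/(n-k)$ otherwise. So joining costs her $q_T\psi(k)$, where $\psi(k)=(\frac n{n-k}-\frac1{k+1})/(\frac12+\frac1{n-1})$. We will use only that
\begin{equation}\label{eq:psi}
\psi(0)=0,\qquad\psi(1)=1,\qquad 1\le\psi(k)\le2n\quad\text{for }1\le k\le n-1.
\end{equation}

\noindent\textbf{Minor contests.} The following prizes are all multiplied by $\lambda^{\nu+1}$.
\begin{itemize}
\item Each site $h$ has two \emph{ranking contests} for every $j\in[\nu]$. The first has prize $1$. It is won by all actions whose site precedes $h$, and by the actions with site $h$ and label at most $j$. The second has prize $1/(j+\frac12)$. It is won by the actions with site $h$ and label greater than $j$.
\item Each contest of $\cG$ appears once, with its prize in $\cG$. It is won by $(h,v,\alpha)$ if $\alpha$ wins it in $\cG$.
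\end{itemize}

\begin{lemma}\label{lem:game}
One can compute $\lambda\in(0,1)$ in polynomial time so that, for $\epsilon=\lambda^{\nu+2}$, every $\epsilon$-well-supported profile of this game yields an answer or an $\epsilon_0$-MNE of~$\cG$.
\end{lemma}

The game has polynomial size and only two distinct lists. Thus Lemmas~\ref{lem:ws}, \ref{lem:list}, and~\ref{lem:game} together prove Theorem~\ref{thm:main}.

The construction depends little on the equal sharing rule. Recall that in a congestion game with \emph{affine costs}, a strategy is a set of resources, and a resource with $k$ users costs each of them $\alpha k+\beta$. The coefficients $\alpha,\beta\ge0$ depend on the resource.

\begin{theorem}\label{thm:affine}
Finding an $\epsilon$-MNE, with $\epsilon$ given in binary, is \emph{(PPAD$\cap$PLS)}-complete for congestion games with affine costs in which every player has one of two explicitly listed strategy sets.
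\end{theorem}

\section{Conclusion and Future Work}
In linear single-activity contests, pure equilibria are hard to compute with one type of player, whereas the hardness of mixed equilibria starts at exactly two types. Our instances use prizes of very different magnitudes. It would be interesting to know whether two types suffice when all prizes are equal and only $\epsilon$ is exponentially small. Our strategy sets are also arbitrary lists. We leave open whether Theorem~\ref{thm:affine} holds for network congestion games with two source--destination pairs.

\appendix
\section{Omitted Proofs}
\subsection{From Section~\ref{sec:model}}
\begin{proof}[Lemma~\ref{lem:ws}]
The number of opponents who win a given contest is a sum of independent Bernoulli variables. Expected utilities can therefore be computed by dynamic programming, and best responses by trying all canonical actions. From each mixed strategy, delete the actions that are more than $\epsilon/2$ worse than a best response, and renormalize. Each player loses probability mass at most $\epsilon/(4nU)$. So the expected utility of any fixed action changes by at most $\epsilon/4$, and every remaining action is within $\epsilon$ of a best response.
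\qed\end{proof}

\begin{proof}[Lemma~\ref{lem:list}]
Create an activity for each action of each of the two lists. A contest has weight $1$ on the activities of the actions that win it, and weight $0$ on the others. Add a contest with prize $3n$ and weight $1$ on all activities. In the budget model, let $\beta_{i,\ell}=1$ on the activities of player $i$'s list, and $\beta_{i,\ell}=2$ elsewhere. In the cost model, let $c_{i,\ell}=1$ on the activities of her list, and let $c_{i,\ell}$ exceed the total prize elsewhere.

Output $1$ along an activity of her own list gives a player utility at least $2$. An output below $1$, or any feasible output along an activity of the other list, gives utility at most $0$. So an $\epsilon$-well-supported profile uses only outputs of at least $1$ along a player's own activities. Lowering these outputs to $1$ changes no set of winners and hurts nobody. The utilities are then those of the list game plus a constant.
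\qed\end{proof}

\subsection{From Section~\ref{sec:one}}
\begin{proof}[Theorem~\ref{thm:one}]
Restrict the game to canonical actions. Let $n'\ge1$ be the number of identical players, let $U\ge1$ bound the total prize, and assume $\epsilon\le1$. The game has an exact potential~\cite{Rosenthal,EGG}, equal to $\sum_jV_jH(n_j)$ minus the total cost. Here $n_j$ is the number of winners of contest $j$, and $H(k)=\sum_{r=1}^k1/r$.

Fix a pure profile $a$ of the exceptional players, in which $d_j$ of them win contest $j$. Let the identical players all use the mixed strategy $p$, and let $\pi_j(p)$ be the probability that $p$ wins contest $j$. The expected potential $F_a(p)$ is an affine function of $p$ plus $\sum_jV_jh_j(\pi_j(p))$, where
\[
h_j(\pi)=\bE\big[H(d_j+\mathrm{Bin}(n',\pi))\big],\qquad
h_j'(\pi)=\bE\Big[\frac{n'}{d_j+1+\mathrm{Bin}(n'-1,\pi)}\Big].
\]
Differentiating once more gives $-(n')^2\le h_j''\le0$, so $F_a$ is concave. There are polynomially many profiles $a$. By the ellipsoid method~\cite{GLS}, we can thus find in polynomial time a pair $(a,p)$ that maximizes $F_a(p)$ up to an additive error of $\epsilon^2/(4U)$.

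The gain of an exceptional player from a deviation equals the change in $F$, so it is at most $\epsilon$. Suppose that one of the identical players gains more than $\epsilon$ by deviating to $p'$. By the formula for $h_j'$, the derivative of $F_a$ at $p$ in the direction $p'-p$ is $n'$ times this gain. For $t=\epsilon/(n'U)\le 1$ we obtain
\[
F_a(p+t(p'-p))-F_a(p)\ \ge\ n'\epsilon t-\tfrac12(n')^2Ut^2\ =\ \epsilon^2/(2U),
\]
which contradicts the choice of $(a,p)$.
\qed\end{proof}

\subsection{From Section~\ref{sec:two}}
\begin{proof}[Lemma~\ref{lem:round}]
Given an $\eta$-solution, let $J$ be the set of pairs $(i,s)$ such that $i$ holds $s$. Consider the linear program that minimizes $\eta'\ge0$ over states supported on $J$, subject to $L_{i,s}\ge-\eta'$ for all losses and $L_{i,s}\le\eta'$ for $(i,s)\in J$. Its optimum is at most $\eta$ and is attained at a vertex. By Cramer's rule, a nonzero optimum is at least $2^{-N}$, where $N$ is a polynomial in $\nu$ and the size of the system that does not depend on $J$ or on the population. For $\eta=2^{-N-1}$ the optimum is therefore $0$, and an optimal point is a solution.
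\qed\end{proof}

\begin{proof}[Lemma~\ref{lem:cell}]
Let $Q$ be the matrix of the cell.

\smallskip\noindent\textbf{Part (i).} Let $J$ be the set of pairs $(i,s)$ such that $i$ holds $s$. The positive masses satisfy $Zx=\hat g$, where $\hat g_{i,s}=g_s$ and $Z$ is the symmetric $J\times J$ matrix
\[
Z_{(i,s),(j,t)}=\begin{cases}Q_{st}&\text{if }i\ne j,\\0&\text{if }i=j.\end{cases}
\]
We choose $\theta$ so that $Z$ must be nonsingular.

Suppose that $Z$ has a nonzero integer kernel vector $u$, and let $\bar u_s=\sum_iu_{i,s}$. By Cramer's rule we may assume $\|\bar u\|_1\le B$. Here $B\ge1$ is a computable bound of polynomial length that is independent of $\theta$ and valid for all cells, populations, and sets $J$. We set
\[
\theta=\min\{\kappa/(2B),\ \kappa\delta/4\}.
\]

Row $(i,s)$ of $Zu=0$ reads $\sum_tQ_{st}(\bar u_t-u_{i,t})=0$. If $\bar u=0$, then for each $i$ the vector $(u_{i,t})_t$ lies in the kernel of a principal submatrix of $Q$. As $Q$ is positive definite, this would give $u=0$. Hence $\bar u\ne0$. By the symmetry of $Z$, we have $\bar u^{\top}g=u^{\top}Zx=0$.

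On the other hand, $\bar u^{\top}g$ is an integer multiple of $\kappa$ plus $\sum_{k=1}^{2d}\bar u_k\theta^k$, where the options are numbered $a_1,\dots,a_d,b_1,\dots,b_d$. This last sum has absolute value at most $B\theta<\kappa$. It is nonzero, because its first nonzero term outweighs the remaining ones. So $\bar u^{\top}g\neq0$, a contradiction.

Thus $x=Z^{-1}\hat g$, and all losses are rationals whose length is bounded by a fixed polynomial. This gives $\sigma$.

\smallskip\noindent\textbf{Part (ii).} Let $i$ and $j$ have the same type, and let $S'$ be the set of options of that type that have a holder. For $s\in S'$ we have
\[
0=L_{i,s}-L_{j,s}=\sum_{t\in S'}Q_{st}(x_{j,t}-x_{i,t}).
\]
By positive definiteness, $i$ and $j$ have the same masses. So a player of type $A$ has $y_{i,a_k}=(1-1/r_A)X_{a_k}$, and similarly for type $B$. With $\xi_k=X_{b_k}$, the losses, which no longer depend on the player, are
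\[
L_{a_k}=X_{a_k}+\xi_k-2-\theta^k,\qquad
L_{b_k}=L_{a_k}+\kappa\big((D\xi)_k-1\big)+\theta^k-\theta^{d+k}.
\]
If $\xi_k>0$, then $L_{b_k}=0\le L_{a_k}$, so $(D\xi)_k\le1$. Since the entries of $D$ are at least $1$, it follows that $\|\xi\|_1\le1$. For every $l$, the inequality $L_{a_l}\ge0$ now gives $X_{a_l}>0$, and hence $L_{a_l}=0$. Then $L_{b_l}\ge0$ gives
\[
(D\xi)_l\ge1-\theta/\kappa\ge1-\delta/4 .
\]
Since the entries of $D$ are at most $2$, we get $\|\xi\|_1\ge1/4$. Finally, if $\xi_k>0$, then
\[
(C\xi)_l-(C\xi)_k=(D\xi)_k-(D\xi)_l\le\delta/4\le\delta\|\xi\|_1 ,
\]
so $\xi$ is an answer.
\qed\end{proof}

\begin{proof}[Lemma~\ref{lem:sieve}]
Fix a solution. Call an option $t$ a \emph{gate} for a nonempty set $Y$ of players if, for some $\omega\ge1$, we have $L_{i,t}=y_{i,t}-\omega$ for all $i\in Y$, and $L_{i,t}\ge1$ for all other players of its type. All holders of a gate lie in $Y$. Every $i\in Y$ has $y_{i,t}\ge\omega>0$, so the number $r$ of holders is at least $2$. Summing $y_{i,t}=\omega$ over the holders gives
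\begin{equation}\label{eq:gate}
X_t=\omega\, r/(r-1)\ge\omega+1/\nu .
\end{equation}
In particular, every player of the gate's type who does not hold it has loss at least $1/\nu$.

At any point of the construction, call the players with $\Phi_i=0$ \emph{survivors}. We show by induction that each type has a survivor and that all other players have $\Phi_i\ge1$. We also show that the test of an option $s$ has three properties.
\begin{enumerate}
\item[(a)] It creates no new survivors.
\item[(b)] It leaves at least two survivors of the type of $s$.
\item[(c)] If some survivor has $L_{i,s}=0$ before the test, then all survivors of that type have $L_{i,s}=0$ after it.
\end{enumerate}
Initially all players are survivors.

Consider a cell added at the start of a round. Its original gains are less than $4$, so non-survivors have positive losses and hold none of its options. For survivors, the added penalty is $0$. So the masses in the cell form a solution of the cell, whose population is the set of survivors at the start of the round. By Lemma~\ref{lem:cell}(i), each loss of these players in the cell is $0$ or at least $\sigma$.

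Now consider the test of $s$, and restrict attention to the players of its type. By (a) for the earlier tests, the current survivors were survivors at the start of the round. Let $Y$ be the set of current survivors with $L_{i,s}=0$. By~\eqref{eq:t}, all players outside $Y$ have $L_{i,t}\ge1$. By~\eqref{eq:tp}, all non-survivors have $L_{i,t'}\ge1$.
\begin{itemize}
\item If $Y=\emptyset$, then $X_t=0$, and each survivor has $L_{i,t'}=y_{i,t'}-(2\nu+1)$. So $t'$ is a gate for the set of survivors.
\item If $Y\ne\emptyset$, then $t$ is a gate for $Y$ with $\omega=1$. Its holders have $y_{i,t}=1$, and so $L_{i,t'}=y_{i,t'}-1$. By~\eqref{eq:gate}, all other players have $y_{i,t}\ge1+1/\nu$, and so $L_{i,t'}\ge1$. Thus $t'$ is a gate for the set of holders of $t$, which is a subset of $Y$.
\end{itemize}
In both cases, the new penalty $\nu L_{i,t'}$ is $0$ for the holders of $t'$ and at least $1$ for everyone else. This proves (a)--(c) and completes the induction.

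There are at most $2\nu$ players and there are $2\nu$ rounds. By (a) and (b), some round removes no survivor. Let $r_A$ and $r_B$ be the numbers of survivors of the two types in that round; both are at least $2$ by (b). Consider the $(r_A,r_B)$-cell of that round. If one of its options has a holder, then this holder is a survivor with loss $0$. By (c), all survivors of that type have loss $0$ for this option. Lemma~\ref{lem:cell}(ii) now gives an answer.
\qed\end{proof}

\begin{proof}[Lemma~\ref{lem:guard}]
Fix a solution of $\Sigma_2$. Divide the masses and losses of each sieve option $s$ by $\rho^{\lev(s)}$, and those of its guard by $\rho^{\lev(s)+1}$. All quantities below are in these units.

Consider the guard of $s$. Let $\xi_l=X_{e_l}$ for $l\in[d]$, and let $E=X_{e_0}+\|\xi\|_1$. For a player $i$ of the type of $s$ and a player $i'$ of the other type, with $E_{i'}=\sum_{l=0}^dy_{i',e_l}$, the losses are
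\begin{align}
L_{i,f_k}&=y_{i,s}+(1+\Lambda+\rho)\,y_{i,f_k}+y_{i,z_k}+\Lambda\xi_k-4,\label{eq:f}\\
L_{i,z_k}&=y_{i,f_k}+(1+\Lambda\gamma_k)\,y_{i,z_k}+\Lambda(C\xi)_k-1,\label{eq:z}\\
L_{i',e_0}&=WE_{i'}-1,\label{eq:e0}\\
L_{i',e_l}&=WE_{i'}+\Lambda(1+\gamma_l)\,y_{i',e_l}-d-2\notag\\
&\qquad+\Lambda(X_{f_l}-1)+\Lambda\sum_kC_{kl}(X_{z_k}-4).\label{eq:e}
\end{align}

\noindent\textbf{Bounds that hold in every guard.} By~\eqref{eq:e0}, we have $E_{i'}>0$ for every $i'$. So at least two players hold options among $e_0,\dots,e_d$. The gains of these options are at most $\Gamma$, so each such player has $WE_{i'}\le\Gamma$. As in~\eqref{eq:two}, it follows that
\begin{equation}\label{eq:E}
0<E\le2\Gamma/W=1/(2\Lambda).
\end{equation}
In particular, $\Lambda\xi_k\le1/2$ and $\Lambda(C\xi)_k\le1/2$ for all $k$.

Next, $X_{f_k}\le8$. If $f_k$ has at least two holders, this follows from~\eqref{eq:two}. Suppose that it has a single holder $i$ and that $X_{f_k}>1$. By~\eqref{eq:z}, no other player holds $z_k$. Then $L_{i,z_k}=\Lambda(C\xi)_k-1<0$, which is impossible.

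\smallskip\noindent\textbf{Case 1: some sieve option $s$ has a single holder $i$, and $X_s>4$.} Consider the guard of $s$, and fix $k\in[d]$. By~\eqref{eq:f}, no player other than $i$ holds $f_k$. Thus $y_{i,s}=y_{i,f_k}=0$, and $L_{i,f_k}\ge0$ gives $y_{i,z_k}\ge7/2$. If $z_k$ had two or more holders, then~\eqref{eq:two} would give $X_{z_k}\le2$. So $z_k$ has exactly one holder $j$, and $j\ne i$.

The equation $L_{j,z_k}=0$ gives $X_{f_k}=1-\Lambda(C\xi)_k>0$. Hence $i$ holds $f_k$, and $L_{i,f_k}=0$ gives $X_{z_k}=4-\Lambda\xi_k$. We substitute both identities, for all $k$, into~\eqref{eq:e}. Since $C$ is symmetric, we obtain
\[
L_{i',e_l}=WE_{i'}+\Lambda(1+\gamma_l)\,y_{i',e_l}-d-2-2\Lambda^2(C\xi)_l .
\]
The second term lies between $0$ and $\Lambda(d+1)E$, and the latter is at most $(d+1)/2$ by~\eqref{eq:E}. Therefore $L_{i',e_0}>L_{i',e_l}\ge0$ for all $i'$. So nobody holds $e_0$, and $\|\xi\|_1=E>0$.

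If $\xi_k>0$, let $i'$ be a holder of $e_k$. For every $l\in[d]$ we have $L_{i',e_k}=0\le L_{i',e_l}$, and hence
\[
(C\xi)_l-(C\xi)_k\le\frac{\Lambda(d+1)E}{2\Lambda^2}\le\delta\|\xi\|_1 .
\]
So $\xi$ is an answer.

\smallskip\noindent\textbf{Case 2: there is no such sieve option.} Let $R_1=\max\{8,\,2\max_sg_s\}$, where $g$ denotes the gains of $\Sigma_1$. This number does not depend on $\rho$. By~\eqref{eq:two} and $M_{ss}\ge1$, every sieve option has $X_s\le R_1$. The loss of a sieve option $s$ in $\Sigma_2$ equals its loss in $\Sigma_1$ plus
\[
\sum_{t:\,\lev(t)>\lev(s)}\rho^{2(\lev(t)-\lev(s))}M_{ts}\,y_{i,t}\ +\ \rho^2\sum_{k\in[d]}y_{i,f_k},
\]
where $t$ ranges over sieve options and the $f_k$ belong to the guard of $s$. This quantity lies between $0$ and $\rho^2R_1(d+\sum_{s,t}M_{st})$.

Let $\eta_1$ be the tolerance that Lemma~\ref{lem:round} gives for $\Sigma_1$. Choose $\rho$, of polynomial length, so that this bound is at most $\eta_1$ and all resources $\{s\}$ have positive weight. The masses of the sieve options then form an $\eta_1$-solution of $\Sigma_1$. By Lemmas~\ref{lem:round} and~\ref{lem:sieve}, they yield an answer.
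\qed\end{proof}

\begin{proof}[Lemma~\ref{lem:game}]
In this proof, $O(\cdot)$ and $\Omega(\cdot)$ hide positive factors that do not depend on $\lambda$ or on the profile, and that can be computed in polynomial time from $\Sigma_2$ and $\cG$. All requirements that $\lambda$ be small can therefore be met by a number of polynomial length.

Fix an $\epsilon$-well-supported profile. Let $p_{i,h}$ be the probability that player $i$ chooses an action with site $h$. The \emph{advantage} of an action is its expected utility minus that of $\bot$. An action with site $h=(c,s)$ has advantage
\begin{equation}\label{eq:adv}
g_h\,\bE\Big[\frac1{1+k_h}\Big]-\sum_{T\ni s}q_T\,\bE[\psi(k_{T,c})]+O(\lambda^{\nu+1}),
\end{equation}
where $k_h$ and $k_{T,c}$ count the opponents at site $h$ and in $T_c$, respectively. Let $\val_i\ge0$ be the largest advantage available to player $i$. Every action that she uses has advantage at least $\val_i-\epsilon\ge-\epsilon$.

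\smallskip\noindent\textbf{Owners.} Let $R=2\max_sg_s/\min_Tq_T$. Say that $i$ \emph{owns} $h=(c,s)$ if $p_{i,h}>R\lambda^c$. Suppose that she does. Consider any other player and any site $(c,t)$ such that $t$ shares a resource $T$ with $s$; this includes $t=s$. By~\eqref{eq:psi}, that player has $\bE[\psi(k_{T,c})]\ge p_{i,h}$. So her advantage at $(c,t)$ is at most
\[
-\lambda^c\max_sg_s+O(\lambda^{\nu+1})<-\epsilon ,
\]
and she does not use this site.

It follows that every action of $i$ at $h$ has advantage $g_h+O(\lambda^{\nu+1})$. Since she uses such an action,
\begin{equation}\label{eq:val}
\val_i=g_h+O(\lambda^{\nu+1}).
\end{equation}
The gains of the sites differ from each other, and from $0$, by $\Omega(\lambda^\nu)$. Hence an owner owns exactly one site and does not use $\bot$. Different owners own different sites. Every player puts total probability $O(\lambda)$ on the sites that she does not own. So an owner chooses her own site with probability $1-O(\lambda)$, and every other player chooses $\bot$ with probability $1-O(\lambda)$.

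\smallskip\noindent\textbf{Case 1: there are fewer than $\nu$ owners.} Then some copy $c$ contains no owned site. Let $P$ consist of the non-owners and of the owners of sites in copies $c'>c$. Since each type has $\nu$ players, $P$ contains players of both types, so it is a population.

By~\eqref{eq:val}, a player outside $P$ has $\val_i=\Omega(\lambda^{c-1})$. The advantages in copy $c$ are at most $O(\lambda^c)$, so she does not use this copy. A player in $P$ has $\val_i=O(\lambda^{c+1})$. For owners this follows from~\eqref{eq:val}, and non-owners have $\val_i\le\epsilon$ because they use $\bot$.

For $i\in P$, define $x_{i,s}=p_{i,(c,s)}/\lambda^c\le R$. The players randomize independently, so $\Pr[k_{T,c}\ge2]=O(\lambda^{2c})$. By~\eqref{eq:psi},
\[
\bE[\psi(k_{T,c})]=\bE[k_{T,c}]+O(\lambda^{2c})=\lambda^c\sum_{t\in T}y_{i,t}+O(\lambda^{2c}).
\]
Similarly, the first term of~\eqref{eq:adv} is $\lambda^cg_s+O(\lambda^{2c})$. So every action of $i$ with site $(c,s)$ has advantage
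\[
-\lambda^c\big(L_{i,s}+O(\lambda)\big),
\]
where $L_{i,s}$ is the loss in the state $x$. This advantage is at most $\val_i=O(\lambda^{c+1})$. If $i$ holds $s$, then one of these actions has advantage at least $-\epsilon$. Thus $x$ is an $O(\lambda)$-solution. For small $\lambda$ it is an $\eta$-solution, and it yields an answer.

\smallskip\noindent\textbf{Case 2: there are at least $\nu$ owners.} Modify the profile by conditioning each owner on her own site and letting everyone else play $\bot$. Each strategy changes by $O(\lambda)$ in total variation. We now measure utilities in units of $\lambda^{\nu+1}$, so that $\epsilon$ becomes $\lambda$ and the minor prizes sum to $O(1)$. Two actions with the same site differ only in the minor contests that they win. Hence, in the modified profile, every action used by an owner is within $O(\lambda)$ of her best action at her own site.

Consider the owner of rank $r$, that is, the owner whose site $h$ is preceded by exactly $r-1$ owned sites. Her income from the ranking contests of other sites is the same for all actions at $h$. With label $v$, her income from the ranking contests of $h$ is
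\[
\sum_{j=v}^{\nu}\frac1r+\sum_{j=1}^{v-1}\frac1{j+1/2}.
\]
Raising the label from $v\le\nu$ to $v+1$ changes this income by $\frac1{v+1/2}-\frac1r$. The change is positive for $v<r$ and negative for $v\ge r$. Its absolute value is at least $\frac1{(2\nu+1)(\nu+1)}\ge\frac1{n^2}$. The contests of $\cG$ are worth at most $1/(2n^2)$ in total. So, for small $\lambda$, she uses only the label $\min\{r,\nu+1\}$.

Thus, for each $v\in[\nu]$, the owner of rank $v$ always uses label $v$, and nobody else does. The third components of the actions of these $\nu$ owners form a mixed profile of $\cG$. If one of them changes only her third component, her utility changes exactly as it does in $\cG$. The profile is therefore $O(\lambda)$-well-supported in $\cG$, and for small $\lambda$ it is an $\epsilon_0$-MNE.
\qed\end{proof}

\begin{proof}[Theorem~\ref{thm:affine}]
Membership holds for all explicit congestion games~\cite{BR}. For hardness, observe that we can add any constant to the cost of any action, by giving it a private resource of constant cost. Negative constants are also available, since adding the same number to all actions changes nothing. We may therefore use arbitrary fixed charges, together with resources that charge $q\ge0$ for each \emph{other} user.

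We first replace (P2). It is (PPAD$\cap$PLS)-hard to find an $\epsilon_0$-KKT point of a multilinear quadratic polynomial $F$ on $[0,1]^\nu$, for $\epsilon_0$ in binary~\cite[Main Theorem~3 and Lemma~2.2]{APY}. This is a point $x$ such that $\partial_vF(x)\le\epsilon_0$ whenever $x_v>0$, and $\partial_vF(x)\ge-\epsilon_0$ whenever $x_v<1$. Write $F$ as an affine function plus a positive combination of products $x_ux_v$ and $x_u(1-x_v)$ with $u\neq v$. Let $\cG$ have one player for each variable, with actions $0$ and $1$. Each product becomes a resource used by the two corresponding actions, which charges its coefficient for each other user. The affine part becomes fixed charges. If each player $v$ chooses action $1$ with probability $x_v$, the expected cost of her action $1$ exceeds that of her action $0$ by $\partial_vF(x)$. So every $\epsilon_0$-well-supported profile of $\cG$ is an $\epsilon_0$-KKT point. Rescale so that a player's total cost in $\cG$ is always at most $1/8$ in absolute value.

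Now keep the players and actions of Section~\ref{sec:game}, and replace the contests as follows.
\begin{itemize}
\item The site contest of $h$ becomes a fixed charge of $-g_h$.
\item The two resource contests of $T_c$ become one resource, used by the actions in $T_c$, that charges $q_T$ for each other user. Then $\psi(k)=k$, which satisfies~\eqref{eq:psi}.
\item The first ranking contest of $(h,j)$ becomes a resource, used by the same actions, that charges $1$ for each other user. The second becomes a fixed charge of $j-\frac12$ on the same actions as before.
\item The action $(h,v,\alpha)$ uses the resources of $\alpha$ in $\cG$ and pays its fixed charge.
\end{itemize}
The charges in the last two items are multiplied by $\lambda^{\nu+1}$.

Formula~\eqref{eq:adv} now holds with first term $g_h$, so the analysis of the owners and of Case~1 in Lemma~\ref{lem:game} is unchanged. In Case~2, raising the label from $v$ to $v+1$ changes the ranking cost of the owner of rank $r$ by $v-r+\frac12$. This is at most $-\frac12$ for $v<r$ and at least $\frac12$ for $v\ge r$, while her cost in $\cG$ varies by at most $\frac14$. So she again uses only the label $\min\{r,\nu+1\}$, and the first $\nu$ owners play an $O(\lambda)$-well-supported profile of $\cG$. Finally, the proof of Lemma~\ref{lem:ws} applies with $U$ an upper bound on the cost of any action.
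\qed\end{proof}

\end{document}
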